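# Optimal Stability Bounds for Deep Graph Convolutional Neural Networks through the Adversary Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far stability bounds for Graph Convolutional Neural Networks (GCNs) under edge insertions and deletions can be improved. For any joint law of the nominal and perturbed graphs, and for any depth, we bound the expected squared output distance by $4C\kappa$. Here $C$ is the sum of the operator Lipschitz constants of the filters, and $\kappa$ depends only on the perturbation law. For ordinary Lipschitz filters, the bound holds up to logarithmic factors. We then prove a converse for every binary graph classification task. Once $C$ exceeds 64 times the value up to which the bound forbids separating the classes, a ReLU GCN separates them on a fixed extension of the graphs. It follows that $C=O(N)$ suffices for every task on $N$ nodes, and that classification by cut size requires this order. Finally, we construct a single-edge perturbation under which all single-layer GCNs are stable up to nearly linear $C$, while a deep GCN with bounded $C$ is not.

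## 1. Introduction

GCNs process signals on graphs by alternating graph filters and pointwise nonlinearities. Since the topology is rarely known exactly, their output should change little when a few edges are inserted or deleted. In graph classification, however, a single edge may change the label, and then the output has to react. Every stability bound thus limits what a GCN can classify, and every successful classifier limits how good a stability bound can be.

Testa, Battiloro, Sardellitti and Barbarossa [1] consider both sides. Using the first-order analysis of [3], they bound the expected output distance of a single-layer GCN with a Lipschitz filter of the Laplacian. They compare the bound with the accuracy of a cut-size classifier, and leave multi-layer networks to future work. In this paper, we find where the two limits meet, for every binary task and with no restriction on depth.

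**Related works.** The works in [2, 4] bound the output distance for a given pair of graphs, and [2] argues that nonlinearities improve the trade-off between stability and discrimination. Random edge errors on a fixed graph are studied in [1, 5, 6], and random signals in [7]. The work in [8] shows that structural bounds can be vacuous. To our knowledge, the smallest stability constant compatible with a given task has not been characterized.

Our tools come from quantum query complexity. The quantity $\kappa$ and its dual form adapt the positive-weight adversary bound [9, 10, 11], with matrix-valued oracles as in [12]. That bound is not tight for quantum algorithms [13], even if they only need to produce distinguishable states [15]. We show that it is tight for deep GCNs. The construction uses the catalyst idea of Belovs and Yolcu [14] and the universality of spectrally normalized ReLU networks [16, 17].

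**Contribution.** Theorem 1 is an expected stability bound for any depth, correlated perturbations, and a random nominal graph. Theorem 2, our main result, constructs a matching ReLU GCN for every task. Theorem 3 shows that a two-community version of the cut-size task of [1] is, up to a constant, the hardest of all tasks. Theorem 4 shows that a bound valid for all single-layer GCNs can fail for deep ones by a factor of order $N/\log^2N$.

## 2. Random Perturbations of the Graph Laplacian

Let $\mathcal N=\{1,\dots,N\}$, $N\ge2$, be the nodes on which the topology varies. The rest of the graph is a fixed *background* $\mathcal K$: a simple graph on a finite superset of $\mathcal N$, with no edges inside $\mathcal N$. It may be empty. For a simple graph $G$ on $\mathcal N$ with Laplacian $L_G$, padded with zeros when needed, the shift operator is $L_{\mathcal K}+L_G$.

If $G$ is perturbed into $\tilde G$, the shift operator changes by
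$$\Delta L=L_{\tilde G}-L_G=\sum_{m\in\mathcal E_p}\phi_m a_ma_m^T .$$
Here $\mathcal E_p$ is the set of flipped edges, $a_m$ is the signed incidence vector of edge $m$, and $\phi_m=\pm1$. Signals carry the Frobenius norm and operators the spectral norm. The letter $c$ denotes absolute constants.

A *perturbation model* is a joint law $\mu$ of $(G,\tilde G)$ with $\mathbb P(G\ne\tilde G)>0$. Its *sensitivity* is
$$\kappa(\mu)=\sup\Big\{\mathbb E\big[v(G)^T\Delta L\,w(\tilde G)\big]:\ \mathbb E\|v(G)\|^2\le1,\ \mathbb E\|w(\tilde G)\|^2\le1\Big\}.\tag{1}$$
Let $\mu_0,\mu_1$ be the marginals. On their supports, set $R_{G\tilde G}=\mu(G,\tilde G)/\sqrt{\mu_0(G)\mu_1(\tilde G)}$. Then $\kappa$ is the norm of the block matrix $[R_{G\tilde G}(L_{\tilde G}-L_G)]$. It does not depend on $\mathcal K$, and $0<\kappa\le N$.

For example, suppose that exactly one edge $m$ of a fixed matching is flipped, with $\mathbb P(m\mid G)\le p$ and $\mathbb P(m\mid\tilde G)\le\tilde p$. The vectors $a_m/\sqrt2$ are orthonormal, so $\mathbb E(v^Ta_m)^2\le2p$ and $\mathbb E(w^Ta_m)^2\le2\tilde p$. By Cauchy–Schwarz,
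$$\kappa\le2\sqrt{p\tilde p}.\tag{2}$$

A *task* is a pair of disjoint nonempty families $\mathcal F_0,\mathcal F_1$ of graphs on $\mathcal N$. Let $\kappa_*$ be the infimum of $\kappa(\mu)$ over the models supported on $\mathcal F_0\times\mathcal F_1$. Real matrices $V_G$ of a common size $N\times F$ are *probes of value $\gamma$* if $\|V_G\|\le1$ for all $G\in\mathcal F_0\cup\mathcal F_1$ and
$$\langle V_G,(L_{\tilde G}-L_G)V_{\tilde G}\rangle\ge\gamma\qquad\text{for all }G\in\mathcal F_0,\ \tilde G\in\mathcal F_1.\tag{3}$$

**Lemma 1.** The supremum of the values of probes is $\kappa_*$.

*Proof.* This is the duality of [11, 12] in our setting. See Supplement A. ∎

## 3. Multi-layer Graph Convolutional Neural Networks

A filter bank has a real matrix-valued frequency response $h(\lambda)$. For a Hermitian matrix $S=\sum_i\lambda_iu_iu_i^*$, it acts on multi-feature signals as $h(S)=\sum_iu_iu_i^*\otimes h(\lambda_i)$. This includes the polynomial and power-series filters of [1].

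A GCN of depth $T$ computes
$$X_0=x,\qquad X_\ell=\sigma\big(h_\ell(L_{\mathcal K}+L_G)X_{\ell-1}+\mathbf 1b_\ell^T\big),\qquad \Phi(G)=X_T.\tag{4}$$
The nonlinearity $\sigma$ is pointwise, the biases are shared by all nodes, and the widths are arbitrary. The input $x$ is the same for all graphs.

## 4. Expected Stability Bound

As in [1], stability is measured by $\mathbb D=\|\Phi(G)-\Phi(\tilde G)\|$. We use the following assumptions.

- **H1. (Lipschitz filters)** $\|h_\ell(a)-h_\ell(b)\|\le C_\ell|a-b|$ for all real $a,b$.
- **H2. (Lipschitz nonlinearity)** $|\sigma(a)-\sigma(b)|\le|a-b|$.
- **H3. (Normalization)** $\|x\|\le1$, and $\|h_\ell(\lambda)\|\le1$ for all real $\lambda$.

The first two are the assumptions of [1], with $C_\sigma=1$. The unit gain in H3 is the usual normalization for multi-layer networks [2]. The *stability constant* of the GCN is $C=\sum_\ell C_\ell$. We also consider a stronger form of H1.

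- **H1′. (Operator Lipschitz filters)** $\|h_\ell(S)-h_\ell(S')\|\le C_\ell\|S-S'\|$ for all Hermitian $S,S'$ of equal size.

**Theorem 1.** Consider any background and any model with sensitivity $\kappa$. Under H1′, H2, H3,
$$\mathbb E\,\mathbb D^2\le4C\kappa.\tag{5}$$
Under H1, H2, H3,
$$\mathbb E\,\mathbb D^2\le c\,C\kappa\big(\log^2N+\log(eN/\kappa)\big).\tag{6}$$

For the proof, index blocks by the disjoint union of the supports of $\mu_0$ and $\mu_1$, and set
$$\Gamma=\begin{pmatrix}0&R\\R^T&0\end{pmatrix},\qquad \mathbf L=\bigoplus_G(L_{\mathcal K}+L_G).$$
The matrix $\Gamma$ acts on the block index only. Cauchy–Schwarz gives $\|\Gamma\|\le1$, and the commutator $[\Gamma,\mathbf L]$ has norm $\kappa$.

**Lemma 2.** Let $\delta_\ell=\|[\Gamma,h_\ell(\mathbf L)]\|$. Under H1′, $\delta_\ell\le C_\ell\kappa$. Under H1 and H3, $\delta_\ell\le cC_\ell\kappa(\log^2N+\log(eN/\kappa))$.

*Proof.* See Supplement B. ∎

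*Proof of Theorem 1.* Let $\Psi_\ell$ stack the signals $\sqrt{\mu_0(G)}X_\ell(G)$ and $\sqrt{\mu_1(\tilde G)}X_\ell(\tilde G)$. Then
$$\langle\Psi_\ell,(I-\Gamma)\Psi_\ell\rangle=\mathbb E\|X_\ell(G)-X_\ell(\tilde G)\|^2.$$
Let $\Pi$ subtract the mean over all nodes. For $s>0$, put $Q=(1+s-\Gamma)^{1/2}\Pi+(1-\Gamma)^{1/2}(I-\Pi)$, so that
$$\|Q\Psi\|^2=\langle\Psi,(I-\Gamma)\Psi\rangle+s\|\Pi\Psi\|^2.$$

Biases and $\sigma$ increase neither term. For the second term, this holds because $\|\Pi X\|^2$ is proportional to the sum of the squared distances between the rows of $X$. Filters are contractions commuting with $\Pi$. Hence $\|\Pi\Psi_\ell\|\le\sqrt2$ for all $\ell$.

On constant signals, $h_\ell(\mathbf L)$ acts as $h_\ell(0)$, which commutes with $\Gamma$. Therefore
$$[Q,h_\ell(\mathbf L)]=[(1+s-\Gamma)^{1/2},h_\ell(\mathbf L)]\,\Pi.$$
Write $\sqrt{1+s-t}=\sum_k\alpha_kt^k$. Since $\alpha_k<0$ for $k\ge1$, we have $\sum_kk|\alpha_k|=1/(2\sqrt s)$. Also $\|[\Gamma^k,h_\ell(\mathbf L)]\|\le k\delta_\ell$. It follows that
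$$\|Q\Psi_\ell\|\le\|Q\Psi_{\ell-1}\|+\delta_\ell/\sqrt{2s}.$$

Since $\|Q\Psi_0\|\le\sqrt{2s}$, we get $(\mathbb E\,\mathbb D^2)^{1/2}\le\sqrt{2s}+\sum_\ell\delta_\ell/\sqrt{2s}$. Optimizing over $s$ gives $\mathbb E\,\mathbb D^2\le4\sum_\ell\delta_\ell$, and Lemma 2 concludes the proof. ∎

**Remarks.** The bound involves no first-order approximation and no eigenvalue gaps. Suppose that $G$ is fixed and edge $m$ is flipped with probability $p_m$, as in [1], and that the flips are independent. Then $\kappa^2=\|\mathbb E\,\Delta L^2\|\le4\bar p(1+\bar p)$, where $\bar p$ is the largest expected number of flips at one node. Thus (5) contains neither the factor $N$ nor the sum over all edges that appear in [1].

A random nominal graph can help further. Let $G$ be a uniform subset of a matching with $M$ edges, and flip a uniformly chosen edge of the matching. Then (2) and (5) give $\mathbb E\,\mathbb D^2\le8C/M$, although $\|\Delta L\|=2$ always. With empty background, $\sigma$ the identity, $h(\lambda)=\cos(\pi\lambda/2)$ and $x=\sum_ma_m/\sqrt{2M}$, we have $\mathbb D^2=4/M$. This is within a factor $\pi$ of the bound.

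## 5. Optimality of the Bound

A GCN *separates* a task if $\mathbb D\ge1$ for all $G\in\mathcal F_0$ and $\tilde G\in\mathcal F_1$. By (5), this is impossible under H1′, H2, H3 when $C<1/(4\kappa_*)$. We now show that there is no other obstruction, up to a constant. Note that $\kappa_*>0$ by Theorem 3(i), whose proof uses only Lemma 1.

**Theorem 2.** Fix any task, $\eta\in(0,1)$, and $C>4/(\eta^2\kappa_*)$. There exist a connected background, a unit input $x$, a scalar $b$, and a ReLU GCN satisfying H1′, H2, H3 with stability constant at most $C$, such that
$$\|\Phi(G)-b\mathbf 1-(-1)^jx\|\le\eta\qquad\text{for all }G\in\mathcal F_j,\ j=0,1.$$
In particular, $\mathbb D\ge2-2\eta$ for every pair of graphs in different classes.

*Proof.* See Supplement C. ∎

**Corollary 1.** Let $C^*$ be the infimum of the stability constants of the GCNs that separate a task, over all depths, widths, inputs and backgrounds. Under H1′, H2, H3,
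$$\frac1{4\kappa_*}\le C^*\le\frac{16}{\kappa_*}.\tag{7}$$
Under H1, H2, H3, the same holds with lower bound $1/(c\kappa_*\log^2N)$.

*Proof.* Apply Theorem 2 with $\eta=1/2$, and Theorem 1 with $\kappa(\mu)\to\kappa_*$. In (6), use $\kappa_*\ge1/(2N)$ from Theorem 3(i). ∎

**Remarks.** No stability bound that is uniform over backgrounds can rule out separation on a range of $C$ more than 64 times larger than (5) does. This holds for each task separately.

The small perturbation assumption of [1] does not change this conclusion, because the varying edges in our construction are an arbitrarily small fraction of all edges. The background and the network are chosen for the task, and we do not bound their sizes.

## 6. Applications

### 6.1 Classification by cut size

Split $N=2n$ nodes into two fixed communities $\mathcal N_1,\mathcal N_2$ of size $n\ge2$. In the *cut-size task* with integer threshold $t$, the class $\mathcal F_0$ contains the graphs with at most $t$ inter-community edges, and $\mathcal F_1$ contains the others.

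**Theorem 3.** (i) Every task has $\kappa_*\ge1/(2N)$, and hence $C^*\le32N$.

(ii) Let $0\le t\le n^2/2$ and $\rho=\sqrt{n\min(t+1,n)}$. The cut-size task has $1/\rho\le\kappa_*\le4/\rho$. Hence $\rho/16\le C^*\le16\rho$ under H1′, H2, H3.

*Proof.* (i) For $\chi\in\{\pm1\}^N$, let $k_G(\chi)=\chi^TL_G\chi/4$ be the size of the corresponding cut. Index columns by $(\chi,k)$, with $k\in\{0,\dots,N^2\}$. Let this column of the probe be $(N2^N)^{-1/2}\chi$ multiplied by
$$\mathbb 1\{k=k_G(\chi)\}\quad\text{on }\mathcal F_0,\qquad\frac{\sqrt3}{\pi\,(k_{\tilde G}(\chi)-k)}\quad\text{on }\mathcal F_1,$$
where the second factor is $0$ if its denominator vanishes. The norms are at most 1, since $\sum_{j\ne0}j^{-2}=\pi^2/3$.

The left side of (3) equals $\frac{4\sqrt3}{\pi N}\mathbb P(\chi^T\Delta L\chi\ne0)$, for uniform $\chi$. Pick a flipped edge $uv$ and fix all other signs. The coefficient of $\chi_u\chi_v$ is nonzero, so at least one of the four remaining values is nonzero. The probability is therefore at least $1/4$, and $\kappa_*\ge\sqrt3/(\pi N)\ge1/(2N)$.

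(ii) For $\tilde G\in\mathcal F_1$, choose $I\subseteq\mathcal N_1$ of size at most $\min(t+1,n)$ that touches at least $t+1$ inter-community edges. Put $V_{\tilde G}=\mathbf 1_I/\sqrt{|I|}$, and put $V_G=-\mathbf 1_{\mathcal N_2}/\sqrt n$ on $\mathcal F_0$. The quantity $-\mathbf 1_{\mathcal N_2}^TL_G\mathbf 1_I$ counts the edges between $I$ and $\mathcal N_2$, so these probes have value $1/\rho$.

For the upper bound, let $s=\min(t,\lfloor n/2\rfloor)$. Fix a perfect matching between the communities and $t-s\le n^2-n$ other inter-community edges. Let $G$ consist of the latter and $s$ uniformly chosen matching edges. Insert a uniformly chosen missing matching edge to get $\tilde G$. By (2), $\kappa\le2/\sqrt{(n-s)(s+1)}\le4/\rho$. ∎

For $n-1\le t\le n^2/2$, the cut-size task thus needs $C\ge N/32$, which is the largest possible order. The pairwise estimate $\mathbb D\le C\|\Delta L\|$ gives only $C\ge1/2$.

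### 6.2 Single-layer and deep networks

Suppose that all graphs are subsets of a fixed matching, with edge indicators $z_m(G)$. Given probability vectors $q_G$ on the matching, take
$$V_G=\sum_m\sqrt{q_G(m)/2}\;a_m\ \text{ on }\mathcal F_0,\qquad V_{\tilde G}=\sum_m(2z_m(\tilde G)-1)\sqrt{q_{\tilde G}(m)/2}\;a_m\ \text{ on }\mathcal F_1.$$
Lemma 1 gives
$$\kappa_*\ge2\min_{G\in\mathcal F_0,\ \tilde G\in\mathcal F_1}\ \sum_{m\in\mathcal E_p}\sqrt{q_G(m)q_{\tilde G}(m)}.\tag{8}$$
The best choice of $q$ gives equality: for arbitrary probes, choose $q_G(m)\ge\|a_m^TV_G\|^2/2$ and apply Cauchy–Schwarz. In this case $2/\kappa_*$ is exactly the positive-weight adversary bound, in the minimax form of [11].

The next construction combines the pointer idea of [15] with a random code and the polynomial method [18].

**Theorem 4.** For every sufficiently large $N$ divisible by 4, there is a model that flips exactly one edge and has the following properties.

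(i) On every background, every single-layer GCN and every linear network of any depth that satisfies H1, H2, H3 has
$$\mathbb E\,\mathbb D^2\le c\,(1+C)\frac{\log^2N}{N}.$$

(ii) On some background, a ReLU GCN satisfying H1′, H2, H3 with $C\le161$ has $\mathbb D\ge1$ with probability one.

*Proof.* Let $M=N/4$. Let $\mathcal C\subset\mathbb F_2^M$ be the row space of a uniform $\lfloor M/2\rfloor\times M$ matrix, and let $\mathcal C_1,\dots,\mathcal C_M$ be independent uniform translates of it. There are at most $2^{0.47M}$ words of weight at most $M/10$. A nonzero word lies in $\mathcal C^\perp$ with probability $2^{-\lfloor M/2\rfloor}$. For $i\ne j$, any word lies in $\mathcal C_i+\mathcal C_j$ with probability at most $2^{-M/2}$. By a union bound, we can fix these sets so that:

- words in $\mathcal C_i$ and $\mathcal C_j$, $i\ne j$, differ in more than $M/10$ positions;
- $\mathcal C^\perp$ has no nonzero word of weight at most $M/10$, so every real polynomial of degree at most $M/10$ has the same mean on each $\mathcal C_j$ as on $\{0,1\}^M$.

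Identify the subsets of a matching with $2M$ edges with pairs $(w,y)\in\{0,1\}^M\times\{0,1\}^M$. Draw $j$ and $y$ uniformly and independently, draw $w$ uniformly from $\mathcal C_j$, and flip $y_j$.

For (ii), give $(w,y)$ with $w\in\mathcal C_j$ the label $y_j$. The flip always changes the label. Let $q_G$ put mass $1/2$ on the edge $y_j$ and mass $1/(2M)$ on each edge of $w$. The sum in (8) is at least $1/2$ for two graphs with the same $j$, and at least $1/20$ otherwise. Thus $\kappa_*\ge1/10$, and Theorem 2 applies with $\eta=1/2$.

For (i), by H2 it suffices to treat a single linear filter $h$. A linear network reduces to $h=h_T\cdots h_1$, which is $C$-Lipschitz, because its biases contribute a term independent of the graph. Since now $\mathbb D\le2$, we may assume $C\le N$.

Put $k=\lfloor M/20\rfloor$ and $\tau=k/(4e)$. Write the shift operator as $L^{(y)}+\Delta_w$, where $\Delta_w$ is linear in $w$ and has norm at most 2. Let $h_\tau$ be the smoothed filter of Supplement B. Let $P(w,y)$ be the Taylor polynomial of degree $k-1$ of $s\mapsto h_\tau(L^{(y)}+s\Delta_w)x$ at $0$, evaluated at $1$. It has degree less than $k$ in $w$. By (9) and (10), it differs from the filter output by at most
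$$\varepsilon=cC/\tau+(2\tau)^k/k!\le cC/N+2^{-k}.$$

The function $\|P(w,y)-P(w,y\oplus e_j)\|^2$ has degree at most $M/10$ in $w$. Its mean is therefore unchanged if $w$ is made uniform and independent of $(j,y)$. This replacement changes $(\mathbb E\,\mathbb D^2)^{1/2}$ by at most $4\varepsilon$. The new model has $\kappa\le2/M$ by (2). The right side of (6) is increasing in $\kappa$, so the original model has $\mathbb E\,\mathbb D^2\le cC\log^2N/N+c\varepsilon^2$. This proves (i). ∎

## 7. Conclusions

We characterized the smallest stability constant at which a GCN can separate two given families of graphs. The characterization is tight within a factor 64 for operator Lipschitz filters, and within $O(\log^2N)$ for the Lipschitz filters of [1]. It identifies cut-size classification as a hardest task, and it quantifies the advantage of nonlinear depth discussed in [2]. We do not know whether the logarithmic gap is necessary, or how small the background and the network in Theorem 2 can be.

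## Supplementary Material

### A. Proof of Lemma 1

Given probes of value $\gamma$, average (3) under $\mu$, apply (1) to each column, and use Cauchy–Schwarz. This gives $\gamma\le\kappa(\mu)$.

Conversely, suppose that there are no probes of value $\gamma>0$. For arbitrary matrices $V_G$, let $n_G=\|V_G\|^2$ and let $b_{G\tilde G}$ be the left side of (3). The tuples $(n,b)$ form a convex cone, since columns can be concatenated. This cone misses the open convex set where all $n_G<1$ and all $b_{G\tilde G}>\gamma$. Separation gives $\nu,\pi\ge0$, not both zero, such that
$$\sum\nu_{G\tilde G}b_{G\tilde G}\le\sum\pi_Gn_G\ \text{ on the cone},\qquad\sum\pi_G\le\gamma\sum\nu_{G\tilde G}.$$
Thus $\nu\ne0$, and we normalize $\sum\nu_{G\tilde G}=1$. Increase $\pi$ so that it is strictly positive, with $\sum\pi_G\le\gamma+\varepsilon$.

Set $W_{G\tilde G}=\nu_{G\tilde G}/\sqrt{\pi_G\pi_{\tilde G}}$. By the first inequality, the block matrix $[W_{G\tilde G}(L_{\tilde G}-L_G)]$ has norm at most 2. Testing $W$ on $\sqrt\pi$ gives $\|W\|\ge2/(\gamma+\varepsilon)$.

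Let $\alpha,\beta\ge0$ be unit top singular vectors of $W$. The law $\mu(G,\tilde G)=\alpha_GW_{G\tilde G}\beta_{\tilde G}/\|W\|$ has marginals $\alpha_G^2$ and $\beta_{\tilde G}^2$. Its matrix $R$ is a submatrix of $W/\|W\|$, so $\kappa_*\le\gamma+\varepsilon$. ∎

### B. Proof of Lemma 2

We drop the index $\ell$. Under H1′, compare $\mathbf L$ with $e^{\mathrm it\Gamma}\mathbf Le^{-\mathrm it\Gamma}$, divide by $|t|$, and let $t\to0$. This proves the first claim. For the second, we use a dyadic decomposition in the manner of Aleksandrov and Peller [19], and the bisection argument for triangular truncation [20].

**Smoothing.** Fix a Schwartz probability density $\varphi$ with Fourier support in $[-1,1]$, and let $h_\tau(\lambda)=\int h(\lambda-s/\tau)\varphi(s)\,ds$. This function is $C$-Lipschitz and of exponential type at most $\tau$. It satisfies
$$\|h_\tau\|_\infty\le1,\qquad\|h-h_\tau\|_\infty\le cC/\tau.\tag{9}$$

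For bounded $g$ of type at most $\tau$, Hermitian $S,\Delta$, and real $s$,
$$\|\partial_s^k\,g(S+s\Delta)\|\le\|g\|_\infty(\tau\|\Delta\|)^k.\tag{10}$$
Indeed, Bernstein's inequality gives $\|g^{(j)}(0)\|\le\tau^j\|g\|_\infty$. Hence $s\mapsto g(S+s\Delta)$ is entire of type at most $\tau\|\Delta\|$. It is bounded by $\|g\|_\infty$ on $\mathbb R$, so Bernstein's inequality applies again. In particular, $g$ satisfies H1′ with constant $\tau\|g\|_\infty$.

**Reduction to a derivative.** Take $\tau=\kappa/N^2$ and $j_0=\lceil2\log_2(N/\kappa)\rceil$, and write
$$h=h_\tau+\sum_{j=1}^{j_0}(h_{2^j\tau}-h_{2^{j-1}\tau})+(h-h_{2^{j_0}\tau}).$$
Each middle term satisfies H1′ with constant $cC$, so it contributes at most $cC\kappa$ to the commutator. The last term contributes at most $cC\kappa$ by (9).

For $g=h_\tau$, let $f(s)=[\Gamma,g(\bigoplus_G(L_{\mathcal K}+sL_G))]$. Then $f(0)=0$. Telescope $g$ over the scales $2^{-j}\tau$, $j\ge0$, and apply (9) and (10) with $k=2$ and $\|L_G\|\le N$. The contribution of the remainder tends to zero, so
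$$\|f''\|\le cC\tau N^2\sum_{j\ge0}2^{-j}\le cC\kappa.$$
It remains to prove $\|f'(0)\|\le cC\kappa\log^2N$.

**The derivative.** Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $L_{\mathcal K}$. Put $P_i=I\otimes u_iu_i^T$ and $K=[\Gamma,\mathbf L]$. For a kernel $k$, write $\mathcal T(k)=\sum_{i,j}P_iKP_j\otimes k_{ij}$. The Daleckii–Krein formula gives $f'(0)=\mathcal T(g[\lambda_i,\lambda_j])$, where $g[\cdot,\cdot]$ is the divided difference.

Give index $i$ the mass $m_i=\sum_{v\in\mathcal N}u_i(v)^2\le1$. The total mass is $N$. Since $K$ is supported on $\mathcal N$, we have $\|P_iKP_j\|\le\kappa\sqrt{m_im_j}$. By Cauchy–Schwarz, a kernel supported on $I\times J$ satisfies
$$\|\mathcal T(k)\|\le\kappa\sqrt{m(I)m(J)}\,\max_{i,j}\|k_{ij}\|.\tag{11}$$

Any ordered list of distinct indices can be cut into at most $N+1$ consecutive groups of mass at most 2. Bisecting the groups recursively partitions the index pairs into the diagonal blocks and $O(\log N)$ families of rectangles. In each rectangle, all rows precede all columns or all follow them. Within a family, the rectangles have disjoint rows and disjoint columns, so the norm of their sum is the largest of their norms. The same holds for the diagonal blocks.

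First consider a kernel $\mathbb 1\{\alpha_i>\beta_j\}$ on $I\times J$, with $I$ and $J$ disjoint. Order $I\cup J$ by these values, with rows first in ties. Each rectangle then gives zero or a compression of $K$. Together with (11), this shows $\|\mathcal T(k)\|\le c\kappa\log N$.

Now order all indices by eigenvalue. The diagonal blocks of $f'(0)$ contribute at most $2C\kappa$. On a rectangle with $\lambda_i\le t\le\lambda_j$, we have
$$g[\lambda_i,\lambda_j]=\theta_{ij}\,g[\lambda_i,t]+(1-\theta_{ij})\,g[t,\lambda_j],\qquad\theta_{ij}=\int_0^1\mathbb 1\{(1-\xi)(t-\lambda_i)>\xi(\lambda_j-t)\}\,d\xi.$$
The factors $g[\lambda_i,t]$ and $g[t,\lambda_j]$ depend on one index only and have norm at most $C$. The rectangle therefore contributes at most $cC\kappa\log N$. The opposite orientation is symmetric. Summing over the families completes the proof. ∎

### C. Proof of Theorem 2

We use two known results.

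- **Kirszbraun's theorem.** A 1-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a 1-Lipschitz extension to the whole space.
- **ReLU universality** ([16]; [17, Cor. 4.2]). A 1-Lipschitz map from a compact subset of $\mathbb R^n$ to $\mathbb R^m$ is a uniform limit of feedforward ReLU networks whose weight matrices have spectral norm at most 1.

Such a ReLU network, applied at every node, uses constant filters and adds nothing to $C$. We regard pairs of real features as complex features. The only other filters we use multiply selected complex features by $e^{\mathrm i\theta(\lambda-\lambda_0)}$. They have unit gain, and they satisfy H1′ with constant $|\theta|$ by Duhamel's inequality for Hermitian $S,S'$:
$$\|e^{\mathrm i\theta S}J-Je^{\mathrm i\theta S'}\|\le|\theta|\,\|SJ-JS'\|.\tag{12}$$
A *block* is a finite composition of these two kinds of maps. Every block is 1-Lipschitz in its input signal.

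Steps 1–3 show that, on a suitable background, blocks can apply an arbitrary 1-Lipschitz map fixing zero to an encoded state, at negligible cost in $C$. Step 4 uses this to accumulate the small effect of the probes.

**Step 1: the background.** Let $q$ be a large integer. All $O(\cdot)$ terms in Steps 1–2 refer to $q\to\infty$, with everything else fixed.

There are $r=3N+1$ *cells*. One is a hub $S_0$ of size $q^6$. For each $u\in\mathcal N$, there are the cells $\{u\}$, $S_u$ and $S'_u$, of sizes $1$, $q^4$ and $q^8$. We connect them as follows:

- join $u$ to all of $S_u$;
- give each node of $S_u$ its own $q^4$ neighbors in $S'_u$;
- join $S_u$ to $S_0$ by $q^3$ disjoint copies of $K_{q,q^3}$.

Each joined pair of cells, of sizes $n_1,n_2$, is biregular with $q^2\sqrt{n_1n_2}$ edges. Set $d=q^6$. Attach pendant leaves so that the nodes of $S_u$ have degree $d+uq^2$, and all other cell nodes have degree $d$. This defines the connected graph $\mathcal K$.

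Let $e_0,e_u,s_u,s'_u$ be the basis of $\mathbb C^r$ indexed by the cells, and put
$$A=\sum_u\big[u\,s_us_u^T-s_u(e_0+e_u+s'_u)^T-(e_0+e_u+s'_u)s_u^T\big].$$
Note that $e_u-s'_u\in\ker A$. We let $L_G$ act on $\mathbb C^r$ through the coordinates $e_u$, and set $M_G=q^2A+L_G$.

Let $E$ have the normalized cell indicators as columns. Let $E'$ have, with the same scaling factors, the indicators of the leaves attached to each cell. Let $\Lambda=dI+O(q^4)$ be the diagonal matrix of leaf counts per node. Then $\|E'\|=O(q^3)$ and
$$L_{\mathcal K}E=E(dI+q^2A)-E',\qquad L_{\mathcal K}E'=E'-E\Lambda.$$
For $\hat E=E-E'/d$ and $\hat L_G=L_{\mathcal K}+L_G-(d+1)I$, this gives
$$\hat L_G\hat E=E(M_G+\Lambda/d-I)=\hat EM_G+O(1/q).$$
By (12), for bounded $\theta$,
$$e^{\mathrm i\theta\hat L_G}E=Ee^{\mathrm i\theta M_G}+O(1/q).\tag{13}$$

**Step 2: elementary operations.** A *state* is a complex matrix $Z$ with $r$ rows, and it represents the signal $EZ$. We say that an operation $Z\mapsto\Theta_G(Z)$ *has cost $\zeta$* if the following holds for every finite set of states in its domain, every $\varepsilon>0$, and all large $q$. Some block with stability constant at most $\zeta+\varepsilon$ maps $EZ$ to within $\varepsilon$ of $E\Theta_G(Z)$, for all these states and all $G$.

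Costs add under composition, because blocks are 1-Lipschitz. Pointwise limits of operations of cost zero have cost zero. We need three operations.

*(a) Applying $e^{\mathrm i\theta A}$ to one column has cost zero.* Use (13) with $\theta/q^2$ in place of $\theta$.

*(b) Let $P$ project onto $\ker A$, and let $B_G=PL_GP$. Applying $e^{\mathrm i\theta B_G}$ to selected columns that lie in $\ker A$ has cost $|\theta|$.* Let $A^+$ be the pseudoinverse and $J=(I-q^{-2}A^+L_G)P$. Since $AA^+=I-P$, we have $M_GJ=JB_G+O(q^{-2})$. Now apply (12) and (13). This is the first-order eigenvalue formula of [1, 3] for a repeated eigenvalue.

*(c) Let $\Theta$ be a 1-Lipschitz map of row vectors with $\Theta(0)=0$. Applying it to the rows of all cells of one chosen size has cost zero.* A node in a cell of size $n$ carries $y/\sqrt n$, where $y$ is a row of $Z$. Leaves carry $0$. Prescribe $y/\sqrt n\mapsto\Theta(y)/\sqrt n$ for the chosen size, and the identity otherwise.

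This does not increase the distance between two points from cells of equal size, or the distance from any point to $0$. The rows $y$ range over a fixed finite set, so two nonzero points from cells of different sizes have norms in ratio $O(1/q)$. By the triangle inequality, their distance grows by a factor of at most $1+O(1/q)$. Divide the prescribed map by this factor. Then apply ReLU universality, with accuracy $1/q$ divided by the square root of the number of nodes. The total error is $O(1/q)$.

**Step 3: arbitrary maps of the state.** We first show that any coordinate can be moved to the hub. The argument is of the kind used for local control of quantum networks [21].

Let $\mathbb G\subseteq U(r)$ be the closed group generated by the matrices $e^{\mathrm i\theta H}$, where $H$ is $A$ or one of the four projections onto the cells of a given size. By (a) and (c), applying any element of $\mathbb G$ to a column has cost zero. Let $\mathfrak g$ be the set of Hermitian $H$ with $e^{\mathrm i\theta H}\in\mathbb G$ for all $\theta$. It is a real vector space closed under $\mathrm i[\cdot,\cdot]$, and it contains $P_0=e_0e_0^*$.

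For $v\perp e_0$, write $\hat v=ve_0^*+e_0v^*$, and let $\mathcal V=\{v\perp e_0:\hat v\in\mathfrak g\}$. For $H\in\mathfrak g$,
$$\mathrm i[P_0,H]=\hat v\qquad\text{with }v=-\mathrm i(I-P_0)He_0.$$
Taking $H=\hat w$ shows that $\mathcal V$ is a complex subspace. The identity then gives $He_0\in\mathcal W:=\mathcal V+\mathbb Ce_0$ for every $H\in\mathfrak g$. For $w\in\mathcal V$, we have $Hw=[H,\hat w]e_0+\hat wHe_0\in\mathcal W$. So $\mathcal W$ is invariant under $A$ and the four projections.

The space $\mathcal W$ contains $Ae_0=-\sum_us_u$. The compression of $A$ to the span of the $s_u$ is diagonal with distinct entries, so $\mathcal W$ contains every $s_u$. Projecting $As_u$ gives $e_u$ and $s'_u$. Hence $\mathcal V=e_0^\perp$, and for each basis vector $e$, some plane rotation $U_e\in\mathbb G$ maps $e$ to $e_0$.

Apply $U_e$ to a column, use (c) to swap its hub entry with the hub entry of a spare column, and apply $U_e^{-1}$. This swaps the chosen entry with the spare one and changes nothing else. With enough spare zero columns, we can move all entries to the hub row, apply (c) there, and move them back. Thus **every 1-Lipschitz map of states that fixes zero has cost zero.**

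**Step 4: the classifier.** Choose $0<\gamma<\kappa_*$, $0<\eta'<\eta$, and $C'$ such that $4/(\eta'^2\gamma)<C'<C$. Take probes $V_G$ of value $\gamma$, with rows $V_G(u)$, and put
$$W_G=\frac{\eta'}{\sqrt2}\sum_u(e_u-s'_u)\,V_G(u).$$
These real matrices have norm at most $\eta'$ and columns in $\ker A$. For $G\in\mathcal F_0$ and $\tilde G\in\mathcal F_1$, they satisfy $\langle W_G,(B_{\tilde G}-B_G)W_{\tilde G}\rangle\ge\eta'^2\gamma/2$.

Let $\omega_G=1$ on $\mathcal F_0$ and $\omega_G=\mathrm i$ on $\mathcal F_1$. For an integer $k$, set $\theta=C'/k$ and
$$Y_G^\pm=\omega_G\,e^{\pm\mathrm i\theta B_G/2}W_G.$$
Within one class, the matrices $Y^+$ and the matrices $Y^-$ have the same pairwise distances, by complex conjugation. Across classes, expanding the exponentials gives
$$\|Y_G^+-Y_{\tilde G}^+\|^2-\|Y_G^--Y_{\tilde G}^-\|^2=2\theta\langle W_G,(B_{\tilde G}-B_G)W_{\tilde G}\rangle+O(k^{-2})\ge\frac4k$$
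for large $k$. Fix such a $k$, which does not depend on $q$. The assignment
$$0\mapsto0,\qquad\big(e_0/\sqrt k,\ Y_G^+\big)\mapsto\big(\omega_G^2e_0/\sqrt k,\ Y_G^-\big)$$
is then well defined and 1-Lipschitz. Extend it to a map $\Theta$ by Kirszbraun's theorem.

Take $k$ register columns, each equal to $e_0/\sqrt k$, and $F$ work columns. For $j=1,\dots,k$, apply (b) to the work columns, and then apply $\Theta$ to register $j$ together with the work columns. The total cost is $k\theta=C'$.

If the work columns start at $Y_G^-$, each round takes them to $Y_G^+$ and back, and multiplies one register by $\omega_G^2=\pm1$. Choose $q$ and a block with stability constant at most $C$ that realizes this computation within $\eta-\eta'$.

The network does not know $Y_G^-$. As in [14], we start the work columns at zero instead. Since the block is 1-Lipschitz, this changes its output by at most $\eta'$. The new initial signal is obtained from $x=Ee_0$ by a node-wise linear isometry. At the end, add the real parts of the registers and divide by $\sqrt k$, which is a map of norm 1. The result is within $\eta$ of $\omega_G^2x$.

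It remains to put the network in the form (4), where every layer ends with a ReLU. Whenever a layer should be affine, add a bias so large that all entries are positive on all the finitely many graphs. The next filter acts on this constant offset as $h_\ell(0)$ on every graph, so the next bias can cancel it. Only the last offset $b\mathbf 1$ remains. ∎
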